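\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bu}{\bm{u}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\alo}{\alpha_{lo}}
\newcommand{\ahi}{\alpha_{hi}}

\begin{document}

\title{A Short Proof of Linear Convergence for Stochastic Conjugate Gradient with Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CGVR algorithm of Jin, Zhang, Huang and Geng combines conjugate gradient directions with variance-reduced gradient estimates. Their main theorem states that, with the Fletcher--Reeves update, it converges linearly at an explicit rate on smooth and strongly convex problems. We give a short, self-contained proof under the same assumptions, with a strictly smaller contraction factor. The proof expands a linearly corrected minibatch function at the new iterate and sums the result over one epoch. It needs neither a variance bound nor Al-Baali's descent theorem. It also does not treat the gradient estimates as unbiased, a property that can fail because the step length depends on the minibatch.
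\end{abstract}

\section{Introduction}

Many learning tasks reduce to the empirical risk minimization problem
\begin{equation}\label{eq:erm}
\min_{\bw\in\mathbb{R}^d} f(\bw)=\frac1n\sum_{i=1}^n f_i(\bw),
\end{equation}
in which $f_i$ is the loss on the $i$-th of $n$ examples. When $n$ is large, full gradients are expensive, and most steps must rely on samples.

Johnson and Zhang \cite{svrg} introduced the stochastic variance reduced gradient (SVRG) method, which corrects sampled gradients with an occasional full gradient. Jin et al.\ \cite{cgvr} combined this estimate with the conjugate gradient method of Fletcher and Reeves \cite{fr} and a minibatch line search, and called the result CGVR. Their main result \cite[Theorem~3]{cgvr} is a linear convergence rate. Its proof telescopes the decrease of $f$ along the inner loop. It draws on a second-moment bound for the SVRG estimate, on Al-Baali's descent theorem \cite{albaali}, and on a separate theorem that bounds each search direction. It also treats each gradient estimate as unbiased and independent of the preceding direction.

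Kou et al.\ \cite{kou} gave the closest later analysis that we know. They consider a modified algorithm, with a different estimate, the last iterate as snapshot and a sufficient decrease condition, and they obtain a different rate. Their proof avoids the second-moment bound, but it still uses the descent theorem and unbiasedness.

A step length computed from the current minibatch needs care. Dubois-Taine et al.\ \cite{adasvrg} showed that SVRG with such a line search can fail to converge. Vaswani et al.\ \cite{sls} handled sample-dependent steps in stochastic gradient descent by bounding them before taking expectations. Shamir et al.\ \cite{dane} corrected local objectives by a linear term that matches the full gradient, and Jiang and Stich \cite{js} ran line searches on minibatch functions corrected in this way. We borrow both devices, although the corrected function appears only in our analysis. As in \cite{cgvr,kou}, we also iterate the assumed bound on the Fletcher--Reeves ratio.

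Our \textbf{contributions} are the following.

(1) We prove the main theorem of \cite{cgvr} from two Taylor bounds and the triangle inequality. The idea is to bound the optimality gap of each inner iterate directly, instead of tracking the decrease of $f$.

(2) The proof allows the step length to depend on the minibatch, as it does in CGVR, and it gives a smaller contraction factor.

Section II recalls the algorithms, and Section III contains the whole proof. Section IV, which the proof does not use, discusses the hypotheses. Section V concludes.

\section{SVRG and CGVR Algorithms}

\subsection{SVRG Algorithm}
For a nonempty $\cS\subset\{1,\dots,n\}$, write $f_{\cS}=|\cS|^{-1}\sum_{i\in\cS}f_i$. SVRG solves (\ref{eq:erm}) in epochs. Epoch $k$ starts at a snapshot $\bw_k$, computes $\bu_k=\nabla f(\bw_k)$, and estimates $\nabla f(\bx)$ by $\nabla f_{\cS}(\bx)-\nabla f_{\cS}(\bw_k)+\bu_k$ for a random minibatch $\cS$.

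\subsection{CGVR Algorithm}
Alg.~\ref{alg:cgvr} is CGVR with the two options to which the theorem of \cite{cgvr} applies: the Fletcher--Reeves update and a random snapshot. The step $\alpha_t$ comes from a line search on $f_{\cS_{k,t}}$. We allow it to be any function of the random choices made so far, including $\cS_{k,t}$. If $\bg_t=\bm 0$, we put $\beta_{t+1}=0$.

\begin{algorithm}[ht]
\caption{CGVR with the Fletcher--Reeves Update}\label{alg:cgvr}
\begin{algorithmic}
\STATE Input: $\bw_0$ and the epoch length $m\ge1$
\FOR{$k=0,1,\dots$}
\STATE $\bu_k=\nabla f(\bw_k)$, \ $\bx_0=\bw_k$
\STATE Set $\bg_0$ by the restart rule, and $\bp_0=-\bg_0$
\FOR{$t=0,\dots,m-1$}
\STATE Draw a uniform minibatch $\cS_{k,t}$, independently of the past
\STATE Choose $\alpha_t$ and set $\bx_{t+1}=\bx_t+\alpha_t\bp_t$
\STATE $\bg_{t+1}=\nabla f_{\cS_{k,t}}(\bx_{t+1})-\nabla f_{\cS_{k,t}}(\bx_0)+\bu_k$
\STATE $\beta_{t+1}=\|\bg_{t+1}\|^2/\|\bg_t\|^2$
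\STATE $\bp_{t+1}=-\bg_{t+1}+\beta_{t+1}\bp_t$
\ENDFOR
\STATE $\bw_{k+1}=\bx_t$ for an independent uniform $t\in\{0,\dots,m-1\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Epoch $0$ starts with $\bg_0=\bu_0$. In later epochs, the pseudocode of \cite{cgvr} uses the \emph{stored restart}, in which $\bg_0$ is the vector $\bg_m$ of the preceding epoch. The analysis there treats $\bg_0$ as the SVRG estimate at $\bw_k$, which amounts to the \emph{fresh restart} $\bg_0=\bu_k$. Our results hold for both rules.

\section{Linear Convergence of CGVR}

\subsection{Framework of Proof}
Within epoch $k$, consider the corrected minibatch function
\[
F_t(\bx)=f_{\cS_{k,t}}(\bx)+\big(\bu_k-\nabla f_{\cS_{k,t}}(\bx_0)\big)^T\bx .
\]
It has the same Hessian as $f_{\cS_{k,t}}$, and $\nabla F_t(\bx_{t+1})=\bg_{t+1}$. Given the history before $\cS_{k,t}$ is drawn, $f_{\cS_{k,t}}$ has mean $f$ and the linear term has mean zero. Hence
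\begin{equation}\label{eq:mean}
\E[F_t(\bx)]=\E[f(\bx)]
\end{equation}
for every point $\bx$ determined by that history. This covers $\bx_t$ and the minimizer of $f$, but not $\bx_{t+1}$. We therefore compare both points with $\bx_{t+1}$, so that $F_t(\bx_{t+1})$ cancels before we take an expectation.

\subsection{Convergence Analysis}
The assumptions are those of \cite{cgvr}. The first and third are understood to hold almost surely at every step that is run.

\textbf{Assumption 1.} There are constants $0<\alo<\ahi$ and $0<c_2<1/5$ with $\alpha_t\in[\alo,\ahi]$ and
\begin{equation}\label{eq:wolfe}
|\bg_{t+1}^T\bp_t|\le-c_2\,\bg_t^T\bp_t .
\end{equation}

\textbf{Assumption 2.} Each $f_i$ is of class $C^2$, and $\lambda I\preceq\nabla^2f_{\cS}(\bx)\preceq\Lambda I$ for all $\cS$ and $\bx$, where $0<\lambda\le\Lambda$.

\textbf{Assumption 3.} There is a constant $0<\hb<1$ with $\|\bg_{t+1}\|^2\le\hb\|\bg_t\|^2$.

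Let $\bw_*$ be the minimizer of $f$, and put
\[
\delta_f(\bx)=f(\bx)-f(\bw_*),\qquad
\kappa=\frac{\Lambda}{\lambda},\qquad
\theta=\frac{\ahi\Lambda}{1-\hb}.
\]
We take $\bw_0$ to be fixed; for a random $\bw_0$, condition on it. Each random variable below then takes finitely many values.

By Taylor's theorem and Assumption 2, both $F=f$ and $F=F_t$ satisfy
\begin{align}
F(\by)-F(\bx)&\le\nabla F(\bx)^T(\by-\bx)+\tfrac{\Lambda}{2}\|\by-\bx\|^2,\label{eq:up}\\
F(\by)-F(\bx)&\ge\nabla F(\bx)^T(\by-\bx)+\tfrac{\lambda}{2}\|\by-\bx\|^2\nonumber\\
&\ge-\|\nabla F(\bx)\|^2/(2\lambda).\label{eq:low}
\end{align}
Taking $F=f$ and $\by=\bx-\nabla f(\bx)/\Lambda$ in (\ref{eq:up}) gives the standard bound
\begin{equation}\label{eq:grad}
\|\nabla f(\bx)\|^2\le2\Lambda\,\delta_f(\bx).
\end{equation}

\begin{lemma}\label{lem:gap}
Under Assumption 2, for $0\le t<m$,
\[
\E[\delta_f(\bx_t)]\le
\E\Big[\frac{\|\bg_{t+1}\|^2}{2\lambda}-\alpha_t\bg_{t+1}^T\bp_t+\frac{\Lambda\alpha_t^2}{2}\|\bp_t\|^2\Big].
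\]
\end{lemma}

\begin{proof}
Apply (\ref{eq:up}) and (\ref{eq:low}) to $F_t$ at $\bx=\bx_{t+1}$:
\begin{align*}
F_t(\bx_t)-F_t(\bx_{t+1})&\le-\alpha_t\bg_{t+1}^T\bp_t+\tfrac{\Lambda}{2}\alpha_t^2\|\bp_t\|^2,\\
F_t(\bx_{t+1})-F_t(\bw_*)&\le\|\bg_{t+1}\|^2/(2\lambda).
\end{align*}
Add the two lines, and use (\ref{eq:mean}) at $\bx_t$ and $\bw_*$.
\end{proof}

Summing the lemma over one epoch gives our rate.

\begin{theorem}\label{thm:rho}
Under Assumptions 1--3, with either restart rule, $\E[\delta_f(\bw_k)]\le\rho^k\delta_f(\bw_0)$ for all $k\ge0$, where
\[
\rho=\frac{\hb\kappa+\frac25\theta+\theta^2}{(1-\hb)\,m}.
\]
\end{theorem}

\begin{proof}
Assume the claim for $k$, and consider epoch $k$. Let $G$ and $P$ be the Euclidean norms of the stacked vectors $(\bg_0,\dots,\bg_{m-1})$ and $(\bp_0,\dots,\bp_{m-1})$. The sum of these two vectors is $(\bm0,\beta_1\bp_0,\dots,\beta_{m-1}\bp_{m-2})$. Thus Assumption 3 and the triangle inequality give
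\begin{equation}\label{eq:GP}
G^2\le\frac{\|\bg_0\|^2}{1-\hb},\qquad P\le G+\hb P .
\end{equation}
The second inequality says that $\ahi P\le\theta G/\Lambda$. By (\ref{eq:wolfe}) and the Cauchy--Schwarz inequality, $\sum_{t<m}|\bg_{t+1}^T\bp_t|\le GP/5$. Averaging Lemma~\ref{lem:gap} over $t$ now yields
\begin{align}
\E[\delta_f(\bw_{k+1})]
&\le\frac1m\E\Big[\frac{\hb G^2}{2\lambda}+\frac{\ahi GP}{5}+\frac{\Lambda\ahi^2P^2}{2}\Big]\nonumber\\
&\le\frac{\hb\kappa+\frac25\theta+\theta^2}{m}\cdot\frac{\E[G^2]}{2\Lambda}\nonumber\\
&\le\rho\,\frac{\E[\|\bg_0\|^2]}{2\Lambda}.\label{eq:epoch}
\end{align}
It remains to see that $\E[\|\bg_0\|^2]\le2\Lambda\rho^k\delta_f(\bw_0)$. For the fresh restart, this follows from (\ref{eq:grad}) and the claim for $k$. For the stored restart, it follows from (\ref{eq:grad}) and $\|\bg_0\|^2\le\hb^{mk}\|\bu_0\|^2$, because $\hb^m\le\frac1m\sum_{j=1}^m\hb^j\le\hb/((1-\hb)m)\le\rho$.
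\end{proof}

The main theorem of \cite{cgvr} follows by comparing constants.

\begin{theorem}[{\cite[Theorem 3]{cgvr}}]\label{thm:main}
Let Assumptions 1--3 hold, with $\ahi/\alo<\lambda/(\hb\Lambda)$ and
\begin{equation}\label{eq:m}
m\ge\frac{1-2\hb\ahi\Lambda+4\Lambda^2\ahi^2/(1-\hb)^2}{2\alo\lambda-2\hb\ahi\Lambda}.
\end{equation}
Then, with either restart rule, $\E[\delta_f(\bw_k)]\le\xi^k\delta_f(\bw_0)$ for all $k\ge0$, where
\[
\xi=\frac{1+\hb\ahi\Lambda(m-1)+4\Lambda^2\ahi^2/(1-\hb)^2}{(2\alo\lambda-\hb\ahi\Lambda)m+\hb\ahi\Lambda}.
\]
Moreover, $\xi\le1$, with equality only if (\ref{eq:m}) is an equality, and $\rho<\xi$ whenever $\bw_0\ne\bw_*$.
\end{theorem}

\begin{proof}
Put $\ell=\alo\lambda$ and $q=\hb\ahi\Lambda$. Then $q<\ell$ and
\[
\xi=\frac{1+4\theta^2+q(m-1)}{2\ell m-q(m-1)}>0,
\]
so (\ref{eq:m}) is a rearrangement of $\xi\le1$. By Theorem~\ref{thm:rho}, it suffices to show that $\rho<\xi$ when $\bw_0\ne\bw_*$.

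In the first step of epoch $0$, we have $-\bp_0=\bg_0=\nabla F_0(\bx_0)\ne\bm0$. Strong convexity of $F_0$ and (\ref{eq:wolfe}) give
\[
\lambda\alpha_0\|\bp_0\|^2\le(\bg_1-\bg_0)^T\bp_0\le\tfrac65\|\bp_0\|^2,
\]
so $\ell\le6/5$. The definitions also give $\hb\kappa\ell\le q$ and $\ell\le\theta$. Therefore
\begin{equation}\label{eq:rho}
2\ell(1-\hb)m\rho=2\hb\kappa\ell+\tfrac45\ell\theta+2\ell\theta^2\le2q+\tfrac{16}{5}\theta^2 .
\end{equation}
On the other hand, $\xi\le1$ implies $(m-1)(1+\xi)\ge2m\xi-2$. Together with $\hb\ell\le q$, this gives
\begin{align}
2\ell(1-\hb)m\xi&\ge2\ell m\xi-2qm\xi\nonumber\\
&=1+4\theta^2+q(m-1)(1+\xi)-2qm\xi\nonumber\\
&\ge1+4\theta^2-2q.\label{eq:xi}
\end{align}
Since $4q=4\hb(1-\hb)\theta\le\theta$, the right side of (\ref{eq:xi}) exceeds that of (\ref{eq:rho}) by at least $1-\theta+\frac45\theta^2>0$.
\end{proof}

The statement in \cite{cgvr} asserts $\xi<1$ even when (\ref{eq:m}) is an equality. In that case $\xi=1$, but the convergence is still linear because $\rho<\xi$.

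\section{Discussion}

\subsection{Unbiased Gradient Estimates}
The proof shrinks further if one grants, as in \cite{cgvr}, that $\E[\bg_t\mid\bx_t]=\nabla f(\bx_t)$. Then (\ref{eq:low}) and Jensen's inequality give $2\lambda\E[\delta_f(\bx_t)]\le\E[\|\bg_t\|^2]$. By the first bound in (\ref{eq:GP}), both (\ref{eq:epoch}) and Theorem~\ref{thm:rho} hold with $\rho'=\kappa/((1-\hb)m)$ in place of $\rho$. The comparison with $\xi$ becomes
\[
\xi\ge\frac{1+4\theta^2}{2\ell m}\ge\frac{2\theta}{\ell m}\ge2\rho' .
\]

\subsection{An Example with Biased Estimates}
The hypotheses of Theorem~\ref{thm:main} can hold while unbiasedness fails. Take $d=1$, $n=2$, $f_{1,2}(x)=(1\pm\epsilon)x^2/2$, minibatches of size one, $m=4$, $w_0\ne0$ and the fresh restart. Choose $\alpha_t$ so that $g_{t+1}=g_t/10$. Then $p_t=-s_tg_t$, where $s_0=1$ and $s_{t+1}=1+s_t/10<10/9$. Hence (\ref{eq:wolfe}) holds with $c_2=1/6$, and Assumption 3 holds with $\hb=1/100$.

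If $h=1\pm\epsilon$ is the curvature sampled at step $t$, then
\[
x_{t+1}=\big(1-(1-10^{-t-1})/h\big)x_0 .
\]
So $\alpha_t$ does not depend on $x_0$, and it tends to $0.9/s_t\in(0.81,0.9]$ as $\epsilon\to0$. For small $\epsilon>0$, all hypotheses hold in every epoch with $[\alo,\ahi]=[0.8,1]$, and the right side of (\ref{eq:m}) is about $3.2$. However, $g_1=x_0/10$, whereas
\[
\E[f'(x_1)\mid x_0]=\Big(1-\frac{0.9}{1-\epsilon^2}\Big)x_0\ne\frac{x_0}{10}.
\]

\subsection{Choice of the Restart Rule}
Assumption 3 is strong, and especially so with the stored restart. In that case the definition of $\bg_1$ gives
\[
\|\bu_k\|\le\|\bg_1\|+\ahi\Lambda\|\bg_0\|\le(1+\ahi\Lambda)\hb^{mk/2}\|\bu_0\|,
\]
while $\bw_k=\bw_0$ with probability at least $m^{-k}$. Unless $\bw_0=\bw_*$, the assumptions can therefore hold almost surely for only finitely many epochs. The example shows that the fresh restart has no such limit, which is why we have treated both rules.

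\section{Conclusions}
We proved the linear convergence theorem for CGVR under its original assumptions and with a smaller contraction factor. Two Taylor bounds at the new iterate control the optimality gap, and one triangle inequality controls all the search directions of an epoch. Like the earlier analyses, ours depends on the assumed contraction of the gradient estimates. It does not address when a minibatch line search produces that contraction.

\end{document}
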